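# EFFICIENT EXTREME POINTS OF A RANDOM PARALLEL-SERIES SYSTEM WITH SPARE COMPONENTS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Two series systems in parallel, with $n$ positions in all, are to be filled from $n+s$ components whose reliabilities depend on position. A best assignment is found among the efficient extreme points of a bicriterion assignment problem. We count these points when the reliabilities are independent and uniform on $(0,1)$. Their expected number is expressed exactly, for all sizes, through a random mapping. When the two subsystems grow in fixed proportion, we find its asymptotic value, constant included, in every range of $s$. It has order $n^{3/4}$ up to about $\sqrt n$ spares, then grows like $\sqrt{ns}$, is linear when $s$ is proportional to $n$, and finally falls back.

## 1. Introduction

Suppose two series systems with $n_1$ and $n_2$ positions are connected in parallel. Let $n=n_1+n_2$, and say that position $i$ has *type* $g(i)\in\{1,2\}$ according to its subsystem. There are $m=n+s$ components, $s\ge0$, and component $k$ has reliability $p_{ik}$ in position $i$. Put $a_{ik}=-\log p_{ik}$. An assignment $v$ of distinct components to the positions fails with probability
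$$(1-e^{-z_1})(1-e^{-z_2}),\qquad z_g=\sum_{i:\,g(i)=g}a_{iv_i}.$$
Let $Z$ be the convex hull of all the points $(z_1,z_2)$. A point of $Z$ is *efficient* if no other point of $Z$ is at least as small in both coordinates. Let $N$ be the number of efficient extreme points.

Prasad, Aneja and Nair [12], who took $s=0$, showed that the failure probability is quasi-concave in $z$, so that one of these $N$ points is optimal. Their Algorithm 3 enumerates the points implicitly. We ask how many there are in a typical instance, and how spare components change the answer.

We assume throughout that the $p_{ik}$ are independent and uniform on $(0,1)$, so that the $a_{ik}$ are exponential with mean 1. For $n_1=\alpha n+O(1)$, with $0<\alpha<1$ fixed and $n\to\infty$, the answer is as follows. The positive quantities $K$, $K_\infty$ and $K^*$ depend on $\alpha$ and are given in Section 3.

| Number of spares | Asymptotic value of $EN-1$ |
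|---|---|
| $s/\sqrt n\to\tau<\infty$ | $K(\tau)\,n^{3/4}$ |
| $\sqrt n\ll s\ll n$ | $K_\infty\sqrt{ns}$ |
| $s/n\to\beta\in(0,\infty)$ | $K^*(\beta)\,n$ |
| $s\gg n$ | $n_1n_2/s$ |

In the worst case a plane projection of the assignment polytope has superpolynomially many vertices; see Hrubeš and Yehudayoff [9]. For random objectives, Beier et al. [3] bound the expected number of efficient solutions of a bicriterion 0-1 program by a quadratic in the number of variables, which is $nm$ here. Lower bounds in other random models can be found in Brunsch et al. [5]. Much is known about the optimal *value* of a random assignment problem, through Aldous [1], Nair et al. [11], Buck et al. [6] and Wästlund [13]. The last two papers give the mean support function of the efficient frontier of $Z$, but this does not determine its number of vertices.

The closest work in method is Mordant's central limit theorem for the optimal value [10]. He changes variables to shortest-path potentials and triangularises a matrix-tree determinant by ordering them. Both devices are used below. The tree of tight constraints is also studied by Caracciolo et al. [7], and exponential spacings of the potentials go back to [11].

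In Section 2, we derive an exact formula for $EN$. In Section 3, we evaluate it asymptotically. Section 4 discusses the consequences for enumeration.

## 2. Exact Formula for the Expected Number of Points

For $\lambda>0$, let $M(\lambda)$ be the problem of minimising $z_1+\lambda z_2$ over assignments. Call $\lambda$ a *breakpoint* if $M(\lambda)$ has more than one optimal assignment. Put
$$\rho_1=1,\qquad \rho_2=1/\lambda,\qquad r_i=\rho_{g(i)},\qquad R=r_1+\dots+r_n .$$
The cost of component $k$ in position $i$ is then $a_{ik}/r_i$.

### Preliminary Results

LEMMA 1. *Almost surely, distinct assignments have distinct images in $Z$, and no $M(\lambda)$ has three optimal assignments.*

*Proof.* Almost surely no nonzero integer polynomial in the $a_{ik}$ vanishes. This gives the first assertion. Suppose three assignments tie, and let $d,d'$ be the differences between the incidence matrix of the first and those of the other two. Each of $d,d'$ must involve both subsystems, and $z_1(d)z_2(d')=z_1(d')z_2(d)$ must hold identically. Since $z_1$ and $z_2$ use disjoint variables, $d'$ is a multiple of $d$. But three distinct 0-1 matrices are never collinear. ∎

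Thus $N-1$ is the number of breakpoints. The optimal value $z_1(\lambda)$ of the first criterion is nondecreasing in $\lambda$. We denote its jump at a breakpoint by $\Delta(\lambda)$.

Let $v^\circ$ put component $i$ in position $i$, and call $n+1,\dots,m$ the *spares*. A *scheme* is a pair $(o,\varphi)$, where $o\le n$ and $\varphi$ maps $\{1,\dots,m\}$ into itself and sends every spare to $o$. It is *connected* if $\varphi$ has exactly one cycle, a fixed point being counted as a cycle.

A *certificate* at $\lambda$ consists of a connected scheme without fixed points and numbers $u_i$ and $t_k\ge0$. We require that $t$ vanish at $o$ and at the spares, and that
$$a_{ik}/r_i\ge u_i-t_k\quad(i\le n,\ k\le m),\qquad\text{with equality for }k=i\text{ and }k=\varphi(i).\tag{1}$$
For a connected scheme put
$$S=\sum\,(t_{\varphi(i)}-t_i),\quad\text{summed over the positions } i \text{ of type 2 on the cycle.}\tag{2}$$

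LEMMA 2. *On the event of Lemma 1, a certificate at $\lambda$ exists if and only if $\lambda$ is a breakpoint at which $v^\circ$ is optimal. All certificates at $\lambda$ have the same $t$, and $\Delta(\lambda)=|S|>0$.*

*Proof.* Form a digraph on $1,\dots,n$ and, if $s>0$, one more vertex $*$ standing for all the spares. For $i\le n$ and $k\ne i$ draw an arc from $i$ to $k$ of length $(a_{ik}-a_{ii})/r_i$. Draw an arc of length zero from $*$ to every $i$.

A cycle describes an exchange in which each of its positions takes the component that its arc points to. Its length is the change in cost. Every assignment arises from $v^\circ$ by disjoint exchanges. Hence $v^\circ$ is optimal exactly when no cycle is negative. In that case $\lambda$ is a breakpoint exactly when some cycle has length zero, and this cycle is unique by Lemma 1.

Given a certificate, every arc from $i$ to $k$ has length at least $t_i-t_k$, with equality on the arcs of $\varphi$. So no cycle is negative and the cycle of $\varphi$ has length zero. Moreover $t$ is the distance to a chosen vertex of this cycle, up to a constant fixed by $\min t=0$. The exchange alters $z_1$ by the sum of $t_i-t_{\varphi(i)}$ over its positions of type 1, which equals $S$. This is nonzero by Lemma 1.

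Conversely, suppose there is a zero cycle and no negative one. Paths along the zero cycle are shortest paths. So there is a shortest-path tree directed towards one of its vertices and containing all but one of its arcs. Adding that arc gives $\varphi$, and the shifted distances give $t$. For $o$ take the successor of $*$, or a minimiser of $t$ if $s=0$. ∎

### The Random Scheme

For fixed $\lambda$, generate a scheme as follows.

*Step 0:* Choose $o=i$ with probability $r_i/R$. Give *level* $y_k=0$ to $o$ and to the spares. Give every other $k\le n$ an independent exponential level $y_k$ of rate $r_k$.

*Step 1:* Put $c(y)=\#\{k\le m:y_k\le y\}$ and $t_k=\int_0^{y_k}dy/c(y)$.

*Step 2:* Independently for each $i\le n$, let $Y_i-y_i$ be exponential of rate $r_i$. Choose $\varphi(i)$ uniformly among the $c(Y_i)$ components of level at most $Y_i$. Send every spare to $o$.

THEOREM 1. *For all $n_1,n_2\ge1$, $s\ge0$ and measurable $h\ge0$,*
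$$E\sum_{\lambda\ \mathrm{breakpoint}}h(\lambda,\Delta(\lambda))=\int_0^\infty\frac{mR}{2}\,E\big[\,|S|\,h(\lambda,|S|);\ \varphi\text{ connected}\big]\,\frac{d\lambda}{\lambda},\tag{3}$$
*where the expectation on the right refers to the random scheme. The choice $h=1$ gives $EN-1$.*

*Proof.* We count certificates by a change of variables, as in the Kac–Rice formula. If the cycle does not contain both types then $S=0$, and the scheme contributes to neither side. So fix a connected scheme whose cycle contains both types.

The equalities in (1) read
$$a_{ii}=r_i(u_i-t_i),\qquad a_{i\varphi(i)}=r_i(u_i-t_{\varphi(i)}).$$
They express $2n$ entries through the $2n$ variables $\log\lambda$, $u_i$ and $t_k$ ($k\le n$, $k\ne o$). This map is one-to-one where $S\ne0$. Indeed, the entries determine $\lambda$ as the value at which the cycle has length zero, and then determine $t$ and $u$.

To find the Jacobian, put $\delta_i=a_{ii}-a_{i\varphi(i)}$. The $\delta_i$ do not involve $u$, so the variables $u_i$ contribute $\prod r_i$. Next,
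$$d\delta_i/r_i=d(t_{\varphi(i)}-t_i)-1_{\{g(i)=2\}}(t_{\varphi(i)}-t_i)\,d\log\lambda .$$
These forms sum over the cycle to $-S\,d\log\lambda$. Identify the spares with $o$ and delete one arc of the cycle. What remains is a spanning tree, whose reduced incidence matrix has determinant $\pm1$. The Jacobian is therefore $|S|\prod r_i^2$.

Put $\Phi(u)=\sum_{k\le m}(u-t_k)_+$. The density of the $2n$ entries, multiplied by the probability that the other entries satisfy (1), is $\prod_i e^{-r_i\Phi(u_i)}$. The expected sum of $h$ over certificates with this scheme is thus
$$\int |S|\,h(\lambda,|S|)\prod_i r_i^2e^{-r_i\Phi(u_i)}\;du\,dt\,\frac{d\lambda}{\lambda},\tag{4}$$
taken over $t\ge0$ and $u_i>\max(t_i,t_{\varphi(i)})$.

Certificates with a further equality in (1), or a further zero of $t$, have measure zero in this calculation. Two certificates at the same $\lambda$ would produce such an equality, by Lemma 2. Hence certificates are almost surely unique.

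Now substitute $Y_i=\Phi(u_i)$ and $y_k=\Phi(t_k)$. Then $du_i=dY_i/c(Y_i)$, and $t$ is given by Step 1. Between successive ordered values of $t_1,\dots,t_n$, the slopes of $\Phi$ are $s+1,\dots,m-1$. So $dt=\dfrac{s!}{(m-1)!}\,dy$. Finally,
$$\prod_i \frac{r_i^2e^{-r_iY_i}}{c(Y_i)}=R\cdot\frac{r_o}{R}\prod_{k\le n,\,k\ne o}r_ke^{-r_ky_k}\cdot\prod_i\frac{r_ie^{-r_i(Y_i-y_i)}}{c(Y_i)} .$$
On $Y_i>\max(y_i,y_{\varphi(i)})$, this is $R$ times the density with which Steps 0–2 produce $(o,y,Y,\varphi)$.

Sum (4) over the schemes. Multiply by $m!/s!$, since any assignment can play the part of $v^\circ$. Divide by 2, since each breakpoint has two optimal assignments. This gives (3). ∎

### Special Case: One Position in Each Subsystem

For $n_1=n_2=1$, formula (3) gives $EN-1=m^{-1}\int_0^\infty(1+\lambda)^{-2}d\lambda=1/m$. This is the probability that the two positions prefer the same component, as it should be.

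## 3. Asymptotic Number of Points

In this section $n_g=\alpha_gn+O(1)$, where $\alpha_1=\alpha$ and $\alpha_2=1-\alpha$. For each $\lambda$ define
$$f_g(y)=\alpha_g\rho_ge^{-\rho_gy},\qquad f=f_1+f_2,\qquad F(y)=\int_0^yf,$$
$$b=f(0),\qquad J=\int_0^\infty f^3\,dy,\qquad V=\int_0^\infty\frac{y^2f_1f_2}{F^2}\,dy .$$
In the lemmas we take $\lambda\ge1$; the other values will follow by symmetry. Constants $C$ do not depend on $n$, $s$ or $\lambda$. Limits and $O$-terms refer to fixed $\lambda$, and $O_P$ denotes a bound in probability.

### Preliminary Results

Given Step 0, we generate the orbit of $o$ by rejection sampling. Make independent uniform *draws* from the $m$ components. Keep a *threshold*, initially exponential of rate $r_o$. A drawn component $k$ is *accepted* if $y_k$ is at most the threshold. When a position $k$ is accepted, the threshold becomes $y_k$ plus a fresh exponential of rate $r_k$.

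A draw of $o$ or of a spare is called *special*, and is always accepted. This *walk* stops at the first special draw or the first repeated acceptance. It finds the cycle reached from $o$, and we define $S$ by (2) for this cycle.

Let $A$ consist of $o$ and the accepted positions. Let $D$ be the conditional probability, given Step 0 and the walk, that $\varphi$ has no cycle within $\bar A=\{1,\dots,n\}\setminus A$. This is the conditional probability that $\varphi$ is connected. Put
$$\mu_j(\lambda)=\tfrac12R\,E[\,mD\,|S|^j;\ S\ne0\,],\qquad j=0,1,2 .$$
By Theorem 1,
$$EN-1=\int_0^\infty\mu_1(\lambda)\,\frac{d\lambda}{\lambda}.\tag{5}$$

LEMMA 3. *For every outcome of Step 0 and every set of positions $A\ni o$, there is a nonincreasing function $G_A:[0,\infty)\to[0,1]$ such that*
$$mD=s+\sum_{k\in A}G_A(y_k),\tag{6}$$
$$1-G_A(x)=\int_0^x\frac1{c(Y)}\sum_{k\in\bar A,\ y_k<Y}G_A(y_k)\,r_ke^{-r_k(Y-y_k)}\,dY.\tag{7}$$
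*In particular, $s+1\le mD\le s+|A|$.*

*Proof.* Condition on Step 0. For $i,k\in\bar A$ let $Q_{ik}=P(\varphi(i)=k)$ and $w_i=E[1/c(Y_i)]$. The directed matrix-tree theorem gives $D=\det(I-Q)$. The row sums of $Q$ are below 1, so $I-Q$ is invertible.

We have $Q_{ik}=w_i$ whenever $y_k\le y_i$. Thus $Q-w\mathbf 1^T$ is strictly triangular in the order of the levels, and
$$1=\det(I-Q+w\mathbf1^T)=D\,\big(1+\mathbf1^T(I-Q)^{-1}w\big).$$

Run a second walk from threshold $\infty$. Allow repeated acceptances, and stop only when a spare or a member of $A$ is accepted. Let $T$ be its number of draws. An acceptance of $i\in\bar A$ is followed on average by $mw_i$ draws up to the next acceptance. Hence
$$ET=1+\mathbf1^T(I-Q)^{-1}w=1/D .$$

Let $G_A(x)$ be the expected number of draws made with threshold at least $x$, divided by $ET$. The expected number of acceptances of $k$ is $ET\cdot G_A(y_k)/m$. Exactly one acceptance falls in $A$ or among the spares, which gives (6). An acceptance of $k\in\bar A$ creates a threshold $Y>y_k$ with density $r_ke^{-r_k(Y-y_k)}$, and this threshold lasts for $m/c(Y)$ draws on average. This gives (7). ∎

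LEMMA 4. *If $s=o(n)$, then $\sup_x|G_A(x)-f(x)/b|\to0$ in probability, uniformly over $|A|\le n^{2/3}$.*

*Proof.* The empirical law of the *marks* $(g(k),y_k)$, $k\le n$, converges in probability to the law with density $f_g(y)$. It suffices to consider deterministic sequences with this convergence, and arbitrary sets $A$ of the allowed size.

By (7) the functions $G_A$ are 1-Lipschitz. Every locally uniform subsequential limit $G$ satisfies, by bounded convergence,
$$1-G(x)=\int_0^x\frac{-f'(Y)}{F(Y)}\int_0^YG(y)\,dy\,dY .$$
The function $f/b$ is a solution. Since $Yf'(Y)/F(Y)$ is bounded, Gronwall's inequality shows that it is the only one. The convergence is uniform because the functions are nonnegative and monotone and $f(x)\to0$. ∎

LEMMA 5. $E|A|^2\le Cn$.

*Proof.* If $s>n$, each step of the orbit stops with probability at least $1/2$. So assume $m\le2n$. Rank the components by level. Step $i$ of the orbit selects rank $\lceil cU_i\rceil$, where $c\le m$ is the current number of choices and the $U_i$ are independent uniform variables.

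Fix $j\ge2\sqrt m$. By the Chernoff bound, outside an event of probability at most $\sum_{i\ge1}e^{-ij/(8\sqrt m)}$, the $i$th smallest of $U_1,\dots,U_j$ is at most $i/\sqrt m$ for every $i\le j$.

Suppose this holds and the orbit survives $j$ steps. For every $c\ge s+1$, the first $c$ ranks then contain $o$ and at least $\lfloor c/\sqrt m\rfloor$ other visited positions. Each later step therefore stops with probability at least $1/\sqrt m$. Hence $P(|A|>2j)\le Ce^{-j/(8\sqrt m)}$. ∎

We next use the formula conjectured by Buck, Chan and Robbins [6] and proved by Wästlund [13]. In the case needed here, its urn form states that for $\lambda_1,\lambda_2>0$,
$$E\min_v(\lambda_1z_1+\lambda_2z_2)=\int_0^\infty E\sum_{k=s+B_1+B_2+1}^{m}\frac1k\;dy,\tag{8}$$
where the $B_g$ are independent binomial variables with parameters $n_g$ and $1-e^{-y/\lambda_g}$.

LEMMA 6. *Put $\Lambda=(n/m)(n^{3/2}+n^2s/m)^{1/2}$. For almost every $\lambda\ge1$,*
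$$\mu_2(\lambda)\le C(n/m)^2/\lambda,\qquad \mu_1(\lambda)\le C\Lambda/\sqrt\lambda .$$

*Proof.* Apply Theorem 1 with $h$ equal to $\Delta$ times the indicator of an interval. This gives $\mu_2(\lambda)=\lambda\,\frac{d}{d\lambda}Ez_1(\lambda)$ almost everywhere. Now $Ez_1(\lambda)$ is the derivative of (8) in $\lambda_1$ at $(1,\lambda)$. Differentiating also in $\lambda_2$,
$$\mu_2(\lambda)=\frac{n_1n_2}{\lambda}\int_0^\infty y^2e^{-y-y/\lambda}\,E\frac1{(s+B+1)(s+B+2)}\,dy,$$
where $B$ is $B_1+B_2$ with one trial removed from each.

The expectation is at most $(s+1)^{-2}$. Keeping only the trials of type 1 shows that it is also at most $(n_1(1-e^{-y}))^{-2}$. It is therefore at most $C(m(1-e^{-y}))^{-2}$, which gives the first bound.

If the first draw is special then $S=0$, so $P(S\ne0)\le n/m$. Since $R\le n$, Lemmas 3 and 5 give $\mu_0\le Cn(sn/m+\sqrt n)$. Finally $\mu_1^2\le\mu_0\mu_2$. ∎

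We shall compare the walk with an *ideal walk*, which never stops. Its $j$th *input* is an independent mark $(g,y)$ of density $f_g(y)$, together with an independent exponential $e_j$ of mean 1. If $y\le H_{j-1}$, the mark is accepted and $H_j=y+e_j/\rho_g$. Otherwise $H_j=H_{j-1}$. The initial threshold $H_0>0$ has any fixed law.

Put $\theta(y)=\int_1^ydx/F(x)$. Among the first $j$ inputs, let $L_j$ be the sum of $f(y)/b$ over the accepted marks. Let $W_j$ be the sum of $1_{\{g=2\}}(\theta(y')-\theta(y))$ over consecutive accepted marks $(g,y),(g',y')$.

LEMMA 7.

(i) *$P(H_j>y)\to f(y)/b$, and $L_j/j\to J/b^2$ almost surely. As $\ell\to\infty$, the process $x\mapsto W_{\lfloor\ell x\rfloor}/\sqrt\ell$ converges to a driftless Brownian motion with variance $2V/b$ per unit time.*

(ii) *Let $j_1<\dots<j_p$ depend on $\ell$, with $p$ fixed and with $j_1$ and all the gaps tending to infinity. Then the $p$ thresholds $H_{j_i-1}$, the $p$ inputs at times $j_i$, and the rescaled process $W$ are asymptotically mutually independent.*

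(iii) *Suppose the marks at some of these times are overwritten by copies of marks at earlier ones among them. With probability tending to 1, none of the $p$ thresholds changes. The changes in $W_j$ and $L_j$ are $O_P(1)$, uniformly in $j$.*

The proof is given in the Appendix.

For $0\le\varepsilon\le1$ put $q=\varepsilon^2J/b^2$. Take a Poisson process of points $x>0$ with rate $1-\varepsilon$. Take an independent Poisson process of pairs $0<x'<x$ with intensity $q$. Let $X$ be the least $x$ occurring in either process. Put $X^*=X$ if it comes from a point, and $X^*=X-x'$ if it comes from a pair $(x',X)$.

LEMMA 8. *Suppose $s=o(n)$ and $\sqrt n/(s+\sqrt n)\to\varepsilon$. Put $\ell=n/(s+\sqrt n)$. Then, in distribution,*
$$\Big(\frac{mD}{s+\sqrt n},\ \frac{nS}{\sqrt\ell}\Big)\longrightarrow\Big(1-\varepsilon+qX,\ \ \zeta\sqrt{2VX^*/b}\Big),$$
*where $\zeta$ is an independent standard normal variable.*

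*Proof.* Condition on $o$ but not on the levels. Continue drawing after the walk stops, and consider the first $x_0\ell$ draws, with $x_0$ fixed. Since $X$ is finite, it suffices to let $x_0\to\infty$ at the end. Note that $\ell\to\infty$ and $\ell\le\sqrt n$.

*(a) Replacing $nt$ by $\theta$.* Put $\delta=(s+1)/n$, $F_n=c/n-\delta$ and $\theta_n(y)=\int_1^ydx/(F_n+\delta)$. Then $n(t_k-t_i)=\theta_n(y_k)-\theta_n(y_i)$. Since $nF_n(y)$ is a sum of independent indicators,
$$EF_n=F\,(1+O(1/n)),\qquad E(F_n-F)^2=O(F/n).$$
Write $\bar F_n(y)=\#\{k:y_k>y\}/n$. Then
$$\frac1n\sum_{k\le n,\,k\ne o}|\theta_n-\theta|(y_k)\le\int_0^1\Big(\frac{|F_n-F|}{F}+\frac{\delta F_n}{F(F_n+\delta)}\Big)dy+\int_1^\infty\frac{\bar F_n\,(|F_n-F|+\delta)}{F(1)F_n(1)}\,dy .$$
The first integral has mean $O(n^{-1/2}+\delta\log(1/\delta))$, by Jensen's inequality. The second is $O_P(n^{-1/2}+\delta)$, by the Cauchy–Schwarz inequality, the bound $E\bar F_n^2\le e^{-y/\lambda}$, and $F_n(1)\to F(1)$.

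A sum $B$ of independent indicators satisfies $E(1+B)^{-1}\le1/EB$. Hence
$$E|\theta_n(0)|\le\int_0^1\min(1/\delta,\,1/EF_n)\,dy=O(\log(1/\delta)).$$

The draws are uniform and independent of the levels. Also $\ell\delta\le1$ and $\log(1/\delta)=O(\log\ell)$. So $|\theta_n(0)|$, and the sum of $|\theta_n-\theta|$ over all non-special draws, are $O_P(\log\ell)$. The largest $|\theta|$ among these draws is $O_P(\log\ell)$ as well. With an error $o_P(\sqrt\ell)$, we may therefore compute $nS$ using $\theta$ and omitting the steps to and from level zero.

*(b) The pattern of draws.* Record only which draws are special and which pairs of non-special draws coincide. A draw is special with probability $(s+1)/m$. Two given draws form such a pair with probability $(n-1)/m^2$.

Scale time by $\ell$. As in the birthday problem, factorial moments show that the special draws and the pairs converge to independent Poisson processes, of rate $1-\varepsilon$ and intensity $\varepsilon^2$. We may thus condition on patterns with a fixed number of points and pairs, whose scaled times converge to distinct positive limits.

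Given the pattern, the distinct positions drawn are a sample without replacement. Given their types, their levels are independent exponentials. The conditional probability that the next new position has type 1 differs from $\alpha$ by $O(\sqrt\ell/n)$ in mean. Since $\ell^{3/2}/n\to0$, their marks can be coupled to agree with ideal inputs with probability tending to 1.

Until it stops, our walk is then an ideal walk in which the later mark of each pair has been overwritten by the earlier one.

*(c) The limit.* A pair stops the walk exactly when both of its draws are accepted. By Lemma 7, these events are asymptotically independent of each other and of the Brownian limit. Each has limiting probability
$$\int_0^\infty f\,(f/b)^2\,dy=J/b^2 .$$
The stopping pairs thus have intensity $q$, and the scaled stopping time tends to $X$.

After a special draw the cycle is the whole orbit. After a stopping pair it is the part between the two draws. With (a) and Lemma 7, this gives the limit of $nS/\sqrt\ell$.

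If the walk stops at draw $j$, then (6) and Lemmas 4 and 7 give $mD=s+jJ/b^2+o_P(\ell)$. Since $\ell/(s+\sqrt n)\to\varepsilon^2$, the joint limit follows. ∎

### Main Result

For $\tau\ge0$ define
$$K(\tau)=\int_0^\infty\sqrt{\frac V\pi}\int_0^\infty\Big(\frac{\tau b}{2\sqrt x}+J\sqrt x\Big)e^{-\tau bx-Jx^2/2}\,dx\,\frac{d\lambda}\lambda .\tag{9}$$

For $\beta>0$ define a terminating chain as follows. Start at $y_0=0$, with $g_0=g$ chosen with probability $f_g(0)/b$. From $(g_j,y_j)$, let $Y-y_j$ be exponential of rate $\rho_{g_j}$. With probability $\beta/(\beta+F(Y))$, set $y_{j+1}=0$ and stop. Otherwise choose $(g_{j+1},y_{j+1})$ with density $f_g(y)/F(Y)$ on $y<Y$. Put
$$S_\beta=\sum_{j:\,g_j=2}\int_{y_j}^{y_{j+1}}\frac{dy}{\beta+F(y)},\qquad K^*(\beta)=\frac\beta2\int_0^\infty b\,E|S_\beta|\,\frac{d\lambda}\lambda.\tag{10}$$

THEOREM 2. *Let the reliabilities be independent and uniform on $(0,1)$. Let $n_1=\alpha n+O(1)$ with $0<\alpha<1$ fixed, and let $n\to\infty$. The quantities (9) and (10) are positive and finite, and the following hold.*

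(i) *If $s=o(n)$, then $EN\sim K(s/\sqrt n)\,n^{3/4}$.*

(ii) *If $s/n\to\beta\in(0,\infty)$, then $EN\sim K^*(\beta)\,n$.*

(iii) *If $s/n\to\infty$, then $EN-1\sim n_1n_2/s$.*

*Proof.* Interchanging the subsystems replaces each breakpoint by its reciprocal. The integrands against $d\lambda/\lambda$ in (9) and (10) are unchanged when the types are interchanged or both rates are multiplied by a constant. So it is enough to evaluate the part $\lambda\ge1$ of (5).

By Lemma 6 and dominated convergence, we need only find the limit of $\mu_1(\lambda)/\Lambda$ for almost every $\lambda$. That limit is then integrable. Note that $R\sim nb$.

In cases (i) and (ii), the variables $\Xi=(n/\Lambda)\,mD\,|S|$ are uniformly integrable. Indeed, for $x>0$ the bound on $\mu_2$ gives
$$E[\,\Xi;\ |S|>x/\Lambda\,]=O(1/x).$$
On the complementary event $\Xi=O\big(x(s+|A|)/(s+\sqrt n)\big)$, which is bounded in $L^2$ by Lemma 5. Limits in distribution therefore give limits of expectations.

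*Case (i).* Pass to a subsequence on which $\varepsilon_n=\sqrt n/(s+\sqrt n)\to\varepsilon$. Here $\Lambda\sim n/\sqrt\ell$. Lemma 8 and $E|\zeta|=\sqrt{2/\pi}$ give
$$\frac{\sqrt\ell}{n}\,\mu_1(\lambda)\to\sqrt{bV/\pi}\;E\big[(1-\varepsilon+qX)\sqrt{X^*}\big].$$
Let $\Psi(x)=(1-\varepsilon)x+qx^2/2$, so that $P(X>x)=e^{-\Psi(x)}$. The last expectation equals
$$\int_0^\infty\Psi'e^{-\Psi}\Big((1-\varepsilon)\sqrt x+\tfrac23qx^{3/2}\Big)dx=\int_0^\infty\Big(\frac{1-\varepsilon}{2\sqrt x}+q\sqrt x\Big)e^{-\Psi}\,dx .$$
Replacing $x$ by $bx$, the limit becomes
$$k(\varepsilon,\lambda)=\sqrt{\frac V\pi}\int_0^\infty\Big(\frac{(1-\varepsilon)b}{2\sqrt x}+\varepsilon^2J\sqrt x\Big)e^{-(1-\varepsilon)bx-\varepsilon^2Jx^2/2}\,dx .$$

Since $J\le b^2$, we have $k(\varepsilon,\lambda)\le C\sqrt{bV}$. For $\lambda\ge1$, the bounds $b\le1$, $f_2\le1/\lambda$ and $F\ge\alpha(1-e^{-y})$ give $bV\le C/\lambda$. Hence $k(\varepsilon)=\int_0^\infty k(\varepsilon,\lambda)\,d\lambda/\lambda$ is finite, positive and continuous on $[0,1]$.

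It follows that $EN\sim(n/\sqrt\ell)\,k(\varepsilon_n)$ along the whole sequence. Rescaling $x$ shows that $k(\varepsilon_n)=\sqrt{\varepsilon_n}\,K(s/\sqrt n)$. Since $n/\sqrt\ell=n^{3/4}/\sqrt{\varepsilon_n}$, this proves (i).

*Case (ii).* Here $\Lambda$ has order $n$. A draw is special with probability tending to $\beta/(1+\beta)$. So the number of draws is $O_P(1)$, and with probability tending to 1 none is repeated. Also $c/n\to\beta+F$ uniformly, in probability.

The orbit therefore converges to the chain defining (10), and $nS\to S_\beta$ in distribution. By Lemma 3, $mD/n\to\beta$ in probability. Hence $\mu_1/n\to\beta b\,E|S_\beta|/2$. This is positive, since a chain with exactly two positions, of different types, has $S_\beta\ne0$.

*Case (iii).* Here $\Lambda\sim n^2/m$, $mD\sim m$ uniformly, and $y_k/m\le t_k\le y_k/s$. Let $\nu$ be the number of draws before the first special one. If $\nu=0$ then $S=0$.

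If $\nu=1$ and the first draw is $k$, then $S\ne0$ exactly when $k$ is accepted and $g(k)\ne g(o)$. In that case $|S|=t_k$. The contribution to $\mu_1$ is asymptotic to
$$\frac m2\sum_{o,k:\ g(o)\ne g(k)}\frac{r_o}{m}\int_0^\infty\frac ym\,r_ke^{-(r_o+r_k)y}\,dy=\frac{n_1n_2}{m}\cdot\frac{\lambda}{(1+\lambda)^2}.$$

In general $|S|$ is at most $2/s$ times the sum of the levels drawn, and $E[\nu;\nu\ge2]=O(n^2/m^2)$. So the event $\nu\ge2$ contributes $O(n^3/m^2)=o(\Lambda)$. Integration against $d\lambda/\lambda$ gives (iii). ∎

### Special Cases: Few Spares and Moderately Many Spares

Taking $\varepsilon=1$ shows that for $s=o(\sqrt n)$,
$$EN\sim n^{3/4}\;\frac{\Gamma(3/4)}{2^{1/4}\sqrt\pi}\int_0^\infty J^{1/4}V^{1/2}\,\frac{d\lambda}{\lambda}.$$
This includes the system of [12], where $s=0$. Taking $\varepsilon=0$ shows that for $\sqrt n\ll s\ll n$,
$$EN\sim K_\infty\sqrt{ns},\qquad K_\infty=\frac12\int_0^\infty\sqrt{bV}\,\frac{d\lambda}\lambda .$$

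## 4. Discussion

The method of Aneja and Nair [2] generates the efficient frontier by solving problems $M(\lambda)$. Apart from a bounded number at the two ends, each problem finds a new extreme point or confirms an edge. So $2N+O(1)$ problems are solved, and Theorem 2 gives the expected number in our model. Without spares it is sublinear, although the linear program has $n^2$ variables. Algorithm 3 of [12] is a pruned form of this method, so the same count bounds its work from above. We have not determined how much the pruning saves.

Spares reduce the competition between the subsystems, yet at first they increase the number of efficient extreme points. The proof shows why. For $s=o(n)$, a typical exchange between neighbouring points involves about $\ell=n/(s+\sqrt n)$ positions. The changes in cost at these positions have order $1/n$ and largely cancel, so $z_1$ moves by about $\sqrt\ell/n$. Beyond $\sqrt n$ spares, an exchange tends to end at a spare before it closes on itself. The steps become shorter, and more of them are needed to cross the frontier. Long exchanges of very small cost in random matchings were observed numerically by Houdayer and Martin [8].

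Our results concern the mean of $N$, and we have not proved concentration. Theorem 1 uses the exponential law of the $a_{ik}$ in an essential way. It does not apply to the series-parallel system of [12], where the corresponding sums are maximised.

REFERENCES

[1] ALDOUS, D.J. (2001), The ζ(2) limit in the random assignment problem, *Random Structures and Algorithms*, **18**, 381-418.

[2] ANEJA, Y.P. AND NAIR, K.P.K. (1979), Bicriteria transportation problem, *Management Science*, **25**, 73-78.

[3] BEIER, R., RÖGLIN, H. AND VÖCKING, B. (2007), The smoothed number of Pareto optimal solutions in bicriteria integer optimization, *Proc. IPCO 2007*, Springer, 53-67.

[4] BILLINGSLEY, P. (1999), *Convergence of Probability Measures*, 2nd ed., John Wiley, New York.

[5] BRUNSCH, T., GOYAL, N., RADEMACHER, L. AND RÖGLIN, H. (2014), Lower bounds for the average and smoothed number of Pareto-optima, *Theory of Computing*, **10**, 237-256.

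[6] BUCK, M.W., CHAN, C.S. AND ROBBINS, D.P. (2002), On the expected value of the minimum assignment, *Random Structures and Algorithms*, **21**, 33-58.

[7] CARACCIOLO, S., SICURO, G. AND SPORTIELLO, A. (2026), Spanning trees in the assignment problem: two theorems and two conjectures, arXiv:2608.22308.

[8] HOUDAYER, J. AND MARTIN, O.C. (1998), Droplet phenomenology and mean field in a frustrated and disordered system, *Physical Review Letters*, **81**, 2554-2557.

[9] HRUBEŠ, P. AND YEHUDAYOFF, A. (2021), Shadows of Newton polytopes, *Proc. 36th Computational Complexity Conference*.

[10] MORDANT, G. (2026), A central limit theorem for the random assignment problem, arXiv:2608.05123.

[11] NAIR, C., PRABHAKAR, B. AND SHARMA, M. (2005), Proofs of the Parisi and Coppersmith-Sorkin random assignment conjectures, *Random Structures and Algorithms*, **27**, 413-444.

[12] PRASAD, V.R., ANEJA, Y.P. AND NAIR, K.P.K. (1990), Optimization of bicriterion quasi-concave function subject to linear constraints, *Opsearch*, **27**, No. 2.

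[13] WÄSTLUND, J. (2005), A proof of a conjecture of Buck, Chan, and Robbins on the expected value of the minimum assignment, *Random Structures and Algorithms*, **26**, 237-251.

APPENDIX

### Proof of Lemma 7

The *state* of the ideal walk is its last accepted mark $(g,y)$ together with its threshold $Y$. The density
$$\frac{\rho_gf_g(Y)f(y)}{bF(Y)},\qquad y<Y,$$
has $P(Y>x)=f(x)/b$. It is stationary, because the flows into and out of $(g,y,Y)$ both equal $\rho_gf_g(Y)f(y)/b$.

Feed two walks the same inputs. The lower threshold stays lower until its walk accepts a mark. At that moment both walks accept, and they agree from then on. They therefore coalesce after a geometric time with mean $1/F(H)$, where $H$ is the lower initial threshold. In particular the stationary walk is ergodic, and the state of any walk converges in law.

(i) The assertion on $H_j$ follows. By the ergodic theorem, $L_j/j\to J/b^2$, and the fraction of inputs accepted tends to $J_2/b$, where $J_2=\int_0^\infty f^2$.

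The accepted marks form a Markov chain whose transition density to $(g',y')$ is at least $e^{-y'}f_{g'}(y')$. It can therefore be coupled with its stationary version, which is ergodic and has density $f_gf/J_2$. In that version, the type $g$, level $y$, threshold $Y$ and next level $y'$ have joint density
$$\frac{\rho_gf_g(Y)\,f(y)f(y')}{J_2\,F(Y)},\qquad y,y'<Y.\tag{11}$$
Given $y'$ and the whole past, the next type is $g'$ with probability $f_{g'}(y')/f(y')$.

We turn the increment $\xi=1_{\{g=2\}}(\theta(y')-\theta(y))$ into a martingale difference. Choose antiderivatives $\eta_g$ of $yf_g/F^2$ with $\eta_1+\eta_2=\theta-y/F$, and put
$$\chi_g=\eta_g+\frac{yf_g}{fF}.$$
These functions are $O(1+y+|\log y|)$, so they are square integrable. We have $\chi_1+\chi_2=\theta$ and $(F\eta_g)'=f\chi_g$. Thus $\eta_g(Y)$ is the mean of $\chi_g$ under the density $f/F(Y)$ on $(0,Y)$.

Let $\xi^*=\xi-\chi_2(y')+\chi_2(y)$. It equals $\chi_1(y')-\chi_1(y)$ if $g=2$, and $\chi_2(y)-\chi_2(y')$ if $g=1$. Hence
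$$f(y)E[\xi^*\mid y]=\int_y^\infty\rho_2f_2(Y)\big(\eta_1(Y)-\chi_1(y)\big)dY-\int_y^\infty\rho_1f_1(Y)\big(\eta_2(Y)-\chi_2(y)\big)dY .$$
Integration by parts shows that each of the two integrals equals
$$\int_y^\infty\frac{Yf_1f_2}{F^2}\,dY-\frac{yf_1(y)f_2(y)}{f(y)F(y)} .$$
So the $\xi^*$ are martingale differences, for the filtration that reveals the type of a mark together with the next level.

The density (11) is symmetric in $y,y'$, and $\xi^*$ is antisymmetric. Therefore $E[\xi^*\chi_2(y')]=-E[\xi^*\chi_2(y)]=0$, and
$$E(\xi^*)^2=E[\xi^*\xi]=\frac2{J_2}\int_0^\infty\rho_2f_2(Y)\,\gamma(Y)\,dY .$$
Here $\gamma(Y)$ is $F(Y)$ times the covariance of $\theta$ and $\chi_1$ under the density $f/F(Y)$ on $(0,Y)$. We have $\gamma(0+)=0$ and
$$\gamma'=f\,(\theta-\eta_1-\eta_2)(\chi_1-\eta_1)=Y^2f_1/F^2 .$$
One more integration by parts gives $E(\xi^*)^2=2V/J_2$.

The rescaled partial sums of stationary ergodic martingale differences of finite variance converge to Brownian motion with that variance [4, Section 18]. The partial sums of $\xi-\xi^*$ telescope, and are uniformly $o_P(\sqrt\ell)$ over $O(\ell)$ steps. Counting time in inputs instead of acceptances multiplies the variance by $J_2/b$. This gives $2V/b$.

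(iii) The states at large times are tight in $\{1,2\}\times(0,\infty)^2$. Suppose a block of inputs of fixed length is replaced by inputs with the same marginal laws, independent of the later inputs. Both states at the end of the block are then tight. So the two walks coalesce within $O_P(1)$ further inputs, and $W$ and $L$ change by $O_P(1)$. Apply this successively at the overwritten times. Since the gaps tend to infinity, (iii) follows.

(ii) Fix $k$. For each $i$, run a walk from threshold $\infty$ on the $k$ inputs preceding time $j_i$. By coalescence and tightness, its final threshold equals $H_{j_i-1}$ outside an event whose limiting probability tends to zero as $k\to\infty$.

These $p$ thresholds and the $p$ inputs at times $j_i$ depend on disjoint sets of inputs. Replace all $p(k+1)$ of those inputs by independent copies. The resulting process is independent of them, and by the argument for (iii) it differs from $W$ by $O_P(1)$. Letting first $\ell\to\infty$ and then $k\to\infty$ proves (ii). ∎
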